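# A Short Proof of the Chekuri–Khanna Approximation Scheme for Preemptive Weighted Flow Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that weighted flow time on a single machine with preemption can be approximated within a factor $1+\epsilon$, for any $0<\epsilon\le 1$, in time $n^{O(\log(2P)\log(2W)/\epsilon^2)}$. Here $P$ and $W$ are the max-to-min ratios of the processing times and of the weights. This is the main theorem of Chekuri and Khanna (STOC 2002), with $\epsilon^3$ improved to $\epsilon^2$. We keep their dynamic program and replace their structural analysis by a single exchange between two sets of whole jobs.

## 1. INTRODUCTION

We consider $n$ weighted jobs that are released over time and must be run on one machine, with preemption allowed. A job's flow time is its completion time minus its release date, and the goal is to minimize the weighted sum of the flow times. The problem is strongly NP-hard [11]. Designing an approximation scheme for it is delicate, because rounding processing times by a factor close to 1 can change the optimum greatly.

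Building on work with Zhu [7], Chekuri and Khanna [6] gave the first approximation scheme, with running time $n^{O(\ln W\ln P/\epsilon^3)}$. For fixed $\epsilon$, this is quasi-polynomial when $P$ and $W$ are polynomially bounded, and polynomial when they are constants. Bansal [3] gave a quasi-polynomial scheme for a constant number of machines without migration. Armbruster, Rohwedder, and Wiese [2] gave a simple quasi-polynomial scheme for quasi-polynomially bounded data, based on discretized time and nested sets of deadlines. Its running time bound remains superpolynomial for constant $P$ and $W$, so it does not recover the theorem of [6].

A separate line of work [5, 8, 12] led to a PTAS for all instances [1], which for fixed $\epsilon$ is stronger than the theorem proved here. Its proof is much longer. It combines a reduction to geometric covering [12], a dynamic program for the covering problem, and a reduction to polynomially bounded data [8]. The exponent in its running time bound is exponential in $1/\epsilon$.

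**Results:** For every single-machine instance and every $0<\epsilon\le1$, we compute a $(1+\epsilon)$-approximate preemptive schedule in time $n^{O(\log(2P)\log(2W)/\epsilon^2)}$. The data need not be integral, and the proof uses no earlier result.

**Techniques:** The outline is that of [6]. Similar jobs form a class, each class is completed almost in order of arrival, and a dynamic program searches the few possible sets of completed jobs. We also take from [6] the principle that a short queue must be matched exactly, while a long queue can absorb one extra job.

The main work in [6] is to show that this restriction costs little. That proof marks a job as critical if it ever belongs to a short queue, and bounds the number of critical jobs alive at once. It then reschedules the other jobs, and compares the old and new schedules over the interval since the queue was last short.

Our proof needs none of these steps. We put each class in a list by repeatedly taking, among the $k$ oldest unlisted jobs, the one that an optimal schedule finishes first. At any time $t$, we trade the set completed by the optimum for the longest prefix of the list that has no greater total size. One observation about the list shows both that the trade is feasible and that it is cheap. Remaining processing times never appear. Since we compare total sizes rather than numbers of jobs, the sizes in a class may differ by a factor of 2, which saves a factor $1/\epsilon$ in the exponent.

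Some ingredients are familiar from elsewhere. Grouping by density, so that size can stand in for cost, is used for example in [4, 12]. Our listing rule resembles replacement selection in external sorting [10]. Dynamic programming over sets of completed jobs goes back to Held and Karp [9].

**Organization:** Section 2 contains the whole proof, with the algorithm in Section 2.1. Section 3 concludes.

### 1.1 Notation

Let $J$ be the set of $n\ge2$ jobs. Job $x$ has release date $r(x)\ge0$, processing time (or *size*) $p(x)$, weight $w(x)$, and *density* $w(x)/p(x)$. After rescaling time and weights, $p(x)\in[1,P]$ and $w(x)\in[1,W]$. For a set $X$ of jobs, $p(X)$ and $w(X)$ are the corresponding sums. We write $M(X)$ for the earliest time by which all of $X$ can be completed when the other jobs are ignored. The *arrival order* sorts jobs by release date, with ties broken in a fixed way. The symbol $\log$ denotes the logarithm to base 2, and running times count arithmetic operations and comparisons.

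The weighted flow time of a schedule $\sigma$ is denoted by $|\sigma|$. A job is *alive* when it has been released but not completed. For $G\subseteq J$, let $R_G(t)$ be the set of jobs of $G$ released by time $t$, and let $S_G(t)$ be the set of those that $\sigma$ has completed by time $t$. For any numbers $d(x)\ge r(x)$ we have

$$\sum_{x\in J} w(x)\,(d(x)-r(x))=\int_0^\infty w(\{x: r(x)\le t<d(x)\})\,dt. \tag{1}$$

In particular, $|\sigma|$ is the integral of the weight alive in $\sigma$.

## 2. AN APPROXIMATION SCHEME FOR WEIGHTED FLOW TIME

Fix $0<\epsilon\le1$ and let $k=\lceil4/\epsilon\rceil$, so that $(1+1/k)(1+2/k)\le1+4/k\le1+\epsilon$. The following is the analogue, for sets, of the $k$-arrival ordered schedules of [6].

**DEFINITION 2.1.** *A subset of $G$ is $k$-initial if it is obtained from a prefix of the arrival order of $G$ by deleting fewer than $k$ jobs.*

There are at most $n+1$ prefixes and at most $(n+1)^{k-1}$ ways to delete jobs. Hence $G$ has at most $(n+1)^k$ such subsets. Our main lemma says that, among similar jobs, these subsets can replace the completed sets of any schedule.

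**LEMMA 1.** *Let $G$ be a set of jobs whose sizes are within a factor $2$ of each other and whose densities are within a factor $1+1/k$ of each other. For every schedule $\sigma$ there are $k$-initial subsets $B_G(t)$ of $G$, for $t\ge0$, such that:*

*(a) $B_G(t)$ depends on $t$ only through $S_G(t)$, never loses a job as $t$ increases, and eventually equals $G$;*

*(b) $B_G(t)$ can be completed, respecting release dates, in the machine time that $\sigma$ spends on $S_G(t)$;*

*(c) $w(R_G(t)\setminus B_G(t))\le(1+\epsilon)\,w(R_G(t)\setminus S_G(t))$.*

**PROOF.** List the jobs of $G$ one at a time. At each step, the *window* consists of the first $k$ unlisted jobs in arrival order, or of all unlisted jobs if fewer remain. Append to the list the job in the window that $\sigma$ completes first.

Fix $t$, and write $R=R_G(t)$ and $S=S_G(t)$. Define

$$B=B_G(t)=\text{the longest prefix of the list with } p(B)\le p(S).$$

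The first $i$ jobs listed are among the first $i+k-1$ in arrival order, so $B$ is $k$-initial. Property (a) is immediate. The other two properties follow from this observation:

> $(*)$ *If a job $x\notin S$ is listed before a job $y\in S$, then $r(x)\le r(y)$ and $|R\setminus S|\ge k$.*

To see this, consider the window from which $x$ was taken. None of its jobs is completed before $x$, so none is in $S$. Thus $y$ was unlisted and yet outside the window. The window therefore had exactly $k$ jobs, including $x$, and all of them were released by time $r(y)\le t$. This proves $(*)$.

For (b), let the jobs of $B\cap S$ keep their machine time, and run $B\setminus S$ in the time that $\sigma$ spends on $S\setminus B$. There is enough time because $p(B)\le p(S)$. Each $x\in B\setminus S$ is listed before each $y\in S\setminus B$, so $r(x)\le r(y)$ by $(*)$. Hence release dates are respected. In particular, $B\subseteq R$.

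For (c), if $S$ is a prefix of the list, then $B=S$ and we are done. Otherwise $(*)$ gives $|R\setminus S|\ge k$. Then $p(B)\le p(S)<p(G)$, so the list has a next job $z$ after $B$, and $p(B)+p(z)>p(S)$. Every job of $R\setminus S$ has size at least $p(z)/2$, and so

$$p(R\setminus B)<p(R\setminus S)+p(z)\le(1+2/k)\,p(R\setminus S).$$

Since the densities are within a factor $1+1/k$, we get $w(R\setminus B)\le(1+1/k)(1+2/k)\,w(R\setminus S)$. $\square$

Partition $J$ into *classes* according to the pair of integers

$$\Big(\lfloor\log p(x)\rfloor,\ \big\lfloor\log_{1+1/k}\big(w(x)/p(x)\big)\big\rfloor\Big).$$

Lemma 1 applies to each class. The first integer takes at most $\log(2P)$ values. Once it is fixed, the densities are within a factor $2W$ of each other. As $(1+1/k)^k\ge2$, the number $\ell$ of classes satisfies

$$\ell\le\log(2P)\,\big(2+k\log(2W)\big). \tag{2}$$

Let $\mathcal F$ be the family of subsets of $J$ that meet every class in a $k$-initial subset. Then $|\mathcal F|\le(n+1)^{k\ell}$. A *chain* is a sequence $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_m=J$ of members of $\mathcal F$. Its *cost* is

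$$\sum_{i=1}^m\ \sum_{x\in X_i\setminus X_{i-1}}w(x)\,\big(M(X_i)-r(x)\big).$$

**LEMMA 2.** *For every schedule $\sigma$ there is a chain of cost at most $(1+\epsilon)|\sigma|$.*

**PROOF.** Let $X(t)=\bigcup_G B_G(t)$, where $G$ ranges over the classes. Then $X(t)\in\mathcal F$ and $X(0)=\emptyset$. By (a), $X(t)$ changes only at completion times of $\sigma$, and its distinct values form a chain. The sets $S_G(t)$ occupy disjoint machine time before $t$, so (b) gives $M(X(t))\le t$.

Let $d(x)$ be the first time $t$ with $x\in X(t)$. The first set of the chain that contains $x$ is $X(d(x))$, and $r(x)\le M(X(d(x)))\le d(x)$. By (1) and (c), the cost of the chain is at most

$$
\begin{aligned}
\sum_x w(x)\,(d(x)-r(x))&=\int_0^\infty\sum_G w(R_G(t)\setminus B_G(t))\,dt\\
&\le(1+\epsilon)\int_0^\infty\sum_G w(R_G(t)\setminus S_G(t))\,dt=(1+\epsilon)|\sigma|. \qquad\square
\end{aligned}
$$

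Lemma 3 below finds, in time $|\mathcal F|^2n^{O(1)}$, a schedule whose weighted flow time is at most the cost of every chain. Combining it with (2) and with Lemma 2, applied to an optimal schedule, gives the theorem.

**THEOREM 1.** *For every instance of preemptive weighted flow time on a single machine and every $0<\epsilon\le1$, a schedule within a factor $1+\epsilon$ of optimal can be found in time $n^{O(\log(2P)\log(2W)/\epsilon^2)}$.*

### 2.1 Computing a Cheapest Chain

**LEMMA 3.** *In time $|\mathcal F|^2n^{O(1)}$ one can find a chain of minimum cost, together with a schedule whose weighted flow time is at most that cost.*

**PROOF.** We first recall a standard fact: a schedule that runs a job of a nonempty set $X$ whenever one is alive finishes $X$ at time $M(X)$. Indeed, suppose it finishes $X$ at time $t$. Let $[s,t)$ be the longest interval ending at $t$ in which some job of $X$ is alive at every moment. This interval is filled with work on jobs of $X$, and by maximality these jobs were released at time $s$ or later. So no schedule finishes them before $t$. In particular, we can compute $M(X)$ by running $X$ in arrival order.

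Form an acyclic graph on $\mathcal F$ with an arc from $X$ to $Y$ whenever $X\subsetneq Y$. Give this arc length $\sum_{x\in Y\setminus X}w(x)(M(Y)-r(x))$. A cheapest chain $X_0,\dots,X_m$ is a shortest path from $\emptyset$ to $J$, and it can be found in the stated time.

Now schedule by priority: at each moment, run an alive job from the first set $X_i$ that has one, breaking ties by arrival order. For every $i$, this schedule runs a job of $X_i$ whenever one is alive. It therefore completes all of $X_i$ by time $M(X_i)$, and its weighted flow time is at most the cost of the chain. $\square$

**Remark.** We write $\log(2P)$ and $\log(2W)$ so that the bound is meaningful when $P$ or $W$ is close to 1. Nothing is lost in that range. Counting the classes of [6] gives an exponent of order $k(1+k\log P)(1+k\log W)$. In (2), the density ratio $2W$ can be replaced by $W\min\{P,2\}$. This gives $\ell\le4(1+k\log P)(1+k\log W)$, so our exponent $O(k\ell)$ is of at most that order for all $P,W\ge1$.

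## 3. CONCLUSIONS

The theorem of Chekuri and Khanna follows from one exchange, applied separately to each class at each time. For fixed $\epsilon$, the factor $\log(2P)\log(2W)$ in the exponent comes only from the number of classes. It would be interesting to know whether an exchange between different classes can give an equally direct proof of the general PTAS of [1].
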